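\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}[1]{\mathcal N_{#1}}
\newcommand{\Ne}{N_\varepsilon}
\newcommand{\Pc}{\mathcal P(\nu,\gamma)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\al}{\underline\alpha}
\newcommand{\au}{\bar\alpha}

\begin{document}
\title{The Cost of Nested Samples in Subsampled Gradient Methods
for Convex Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compare nested and non-nested subsampling for minimizing the
expectation of convex quadratic functions when the supply of samples is
unbounded. The cost is the number of component gradients needed to reach
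error $\varepsilon$, in the worst case over a dimension-free class defined by
standard noise, source and capacity conditions. In the basic case, where the
minimizer and the trace of the Hessian are bounded, the spectral gradient
method with fixed safeguards, nonmonotone backtracking and the best sample
sizes costs $\Theta(\varepsilon^{-3})$ on nested samples and
$\Theta(\varepsilon^{-2})$ on disjoint samples. The latter is optimal among
all methods. Our main result shows that no steplength rule closes this gap.
Among all methods that form linear combinations of a bounded number of stored
vectors and of gradients on nested samples, the optimal cost is
$\varepsilon^{-7/3+o(1)}$. This covers momentum, conjugate gradient and
limited memory BFGS methods with adaptive sample sizes. Both exponents for
nested samples are determined for all source and capacity parameters of the
class.
\end{abstract}

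\section{Introduction}
We study the cost of subsampled first-order methods for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),\qquad f(x)=\E f_j(x),\qquad
f_j(x)=\tfrac12x^\top H_jx-b_j^\top x,
\end{equation}
where $f_1,f_2,\dots$ are independent and identically distributed convex
quadratics. The main example is least-squares learning, where
$f(x)-\min f$ is the excess test error. At iteration $k$ a subsampled method
replaces $f$ by the mean of the $f_j$ over an index set $\N{k}$. The sets may
be \emph{nested}, so that all earlier data are kept, or drawn anew.

Bellavia, Krklec Jerinki\'c and Malaspina \cite{BKM} combined both strategies
with the spectral steplength of Barzilai and Borwein \cite{BB} and the
nonmonotone line search of Li and Fukushima \cite{LF}. Their theory does not
distinguish between the strategies. Their experiments, on logistic regression
with finite training sets, favor nested samples. They ask how the methods
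compare when the sample is unbounded.

We answer this question for problem \eqref{problem}, in the worst case over a
class $\Pc$ with source parameter $\nu\ge0$, capacity parameter
$\gamma\in(0,1]$, and no restriction on the dimension or the condition number.
For a target error $\varepsilon$ let
\begin{equation}\label{scales}
T=\varepsilon^{-1/(2\nu+1)},\qquad \Ne=T^{2\nu+1+\gamma}.
\end{equation}
Every method needs on the order of $\Ne$ samples. Counting component
gradients, we prove the following.
\begin{enumerate}
\item On nested samples of the best sizes, the spectral method with fixed
safeguards and backtracking costs $\Theta(\Ne T)$.
\item On disjoint samples of suitable sizes, the same method costs
$O(\Ne T^{1-\gamma})$. It costs $O(\Ne)$ if the spectral coefficient is
computed on the previous sample and the line search is omitted.
\item Consider all methods that combine linearly a bounded number of stored
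vectors and gradients on nested samples, with arbitrary data-dependent
coefficients and sample sizes. Their optimal cost is
\[
\Ne\,T^{\gamma/(2\gamma+1)+o(1)}.
\]
\end{enumerate}
The third statement is the main result. It shows that nesting has a polynomial
price for these methods whatever steplength or momentum rule is used. The
exponent is attained with one fixed sample, so enlarging a nested sample
gradually saves at most a factor $T^{o(1)}$. For $\nu=0$ and $\gamma=1$,
reaching the accuracy that $N$ samples allow takes $N^{1/6+o(1)}$ passes over
them, whereas the spectral method on disjoint samples needs a bounded number.

Growing samples have mostly been analyzed on a fixed strongly convex problem.
There, suitable geometric growth gives cost $O(1/\varepsilon)$ with a
problem-dependent constant \cite{BCNW,PGGH,BCN}. For smooth convex losses,
accelerated gradient descent on doubling nested samples reaches accuracy
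$N^{-1/2}$ at cost $O(N^{5/4})$ \cite{MR}. Full-batch and stochastic methods
are separated in \cite{ACKL} by a nonsmooth construction, and batch allocation
for prescribed long steps is studied in \cite{long}. We know of no earlier
lower bound that isolates the price of nesting on smooth convex problems.

Each of the two factors in the main result is known on its own. The factor
$\Ne$ is the minimax sample size of regularized least squares \cite{CDV}. The
exponent $\gamma/(2\gamma+1)$ governs deterministic quadratic minimization
under a trace condition \cite{Liu}, and polynomial lower bounds for quadratics
are classical \cite{Nem}. The two lower bounds cannot simply be multiplied. A
nested method may take very many cheap iterations first, and may trade the
number of later iterations against their sample sizes. Our proof follows the
weight that each single sample receives in the iterate. On nested samples this
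weight is a polynomial in the Hessian whose degree is small when the sample
arrives late. Weights of small degree cannot recover the signal without
amplifying noise.

The spectral method with exact gradients is analyzed on strongly convex
quadratics in \cite{Ray,DL}, and its sharp asymptotic rate is given in
\cite{YY1}. The Lyapunov function of \cite{YY2} involves only the two extreme
eigencomponents. We use a different one, which tolerates sampling errors.
Another subsampled spectral method is studied in \cite{SLiSeS}. For prescribed
steplengths below the stability limit, optimal rates on independent samples
are well known \cite{DB,MNR}. In that setting, bounds of the convolution form
\eqref{disjointbound} and batch sizes that grow near the end of the run appear
in \cite{FSL,late}. Our upper bounds extend this picture to steplengths that
depend on the data and may exceed the stability limit.

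Section 2 defines the problem class and the methods. Section 3 gives
convergence rates for the spectral methods. Section 4 proves the lower bounds
and shows that the main one is attained. Section 5 discusses the scope of the
results.

\section{The Methods}
Let $A=\E H_j$ be positive definite, with eigenvalues
$\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Let
$x_*$ minimize $f$ and put $\|x\|_A^2=x^\top Ax$. The \emph{error} of $x$ is
$f(x)-f(x_*)=\frac12\|x-x_*\|_A^2$. The class $\Pc$ consists of the problems
\eqref{problem}, in any dimension, such that
\begin{equation}\label{class}
0\preceq H_j\preceq I,\quad
\E\big[\nabla f_j(x_*)\nabla f_j(x_*)^\top\big]\preceq A,\quad
\|A^{-\nu}x_*\|\le1,\quad \tr A^\gamma\le1.
\end{equation}
These conditions imply $\|x_*\|\le1$ and $\tr A\le1$. For example, regression
with losses $\frac12(a_j^\top x-\ell_j)^2$ belongs to $\mathcal P(0,1)$, up to
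additive constants, if $\|a_j\|\le1$, $\|x_*\|\le1$ and
$\E[(a_j^\top x_*-\ell_j)^2\mid a_j]\le1$.

We write $N_k=|\N{k}|$ and $f_{\N{k}}=N_k^{-1}\sum_{j\in\N{k}}f_j$. The sizes
$N_k\ge1$ are always nondecreasing. Two kinds of samples are compared:
\begin{itemize}
\item \emph{nested samples}, $\N{k}=\{1,\dots,N_k\}$;
\item \emph{disjoint samples}, $\N{k}\cap\N{i}=\emptyset$ for $i\ne k$.
\end{itemize}
The second kind is what non-nested sampling becomes when the supply is
unbounded. We drop the single common index that \cite{BKM} imposes on
consecutive samples, and we do not study the variant of that paper which
computes gradient differences on the intersection. With
$s_{k-1}=x_k-x_{k-1}$, we allow three gradient differences:
\begin{align*}
y^{(0)}_{k-1}&=\nabla f_{\N{k-1}}(x_k)-\nabla f_{\N{k-1}}(x_{k-1}),\\
y^{(1)}_{k-1}&=\nabla f_{\N{k}}(x_k)-\nabla f_{\N{k}}(x_{k-1}),\\
y^{(2)}_{k-1}&=\nabla f_{\N{k}}(x_k)-\nabla f_{\N{k-1}}(x_{k-1}).
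\end{align*}
The first is taken from \cite{SYG} and the other two from \cite{BKM}. The
following algorithm uses backtracking, as the experiments of \cite{BKM} do.

\begin{alg}\label{SG}(Subsampled spectral method, iteration $k$; $x_0=0$)\\
\textbf{Input:} $0<\sigma_m<1<\sigma_M$, $c_1\in(0,1/2]$,
$\zeta_k\in[0,+\infty]$.
\begin{enumerate}
\item Compute $g_k=\nabla f_{\N{k}}(x_k)$ and, if $k\ge1$, the chosen
difference $y_{k-1}$.
\item Let $\sigma_{k-1}=s_{k-1}^\top y_{k-1}/\|s_{k-1}\|^2$. If this is
undefined or lies outside $[\sigma_m,\sigma_M]$, let $\sigma_{k-1}=1$.
\item Let $\alpha_k$ be the first number $\alpha=2^{-i}/\sigma_{k-1}$,
$i=0,1,\dots$, such that
\[
f_{\N{k}}(x_k-\alpha g_k)\le f_{\N{k}}(x_k)-c_1\alpha\|g_k\|^2+\zeta_k.
\]
\item Let $x_{k+1}=x_k-\alpha_kg_k$.
\end{enumerate}
\end{alg}

The choice $\zeta_k=+\infty$ removes the line search. Since $H_j\preceq I$,
every $\alpha\le1$ passes the test in step 3. Put
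$\al=\min\{1/2,1/\sigma_M\}$ and $\au=1/\sigma_m$. Then
\begin{equation}\label{steps}
\al\le\alpha_k\le\au,\qquad\text{and}\qquad
\alpha_{k+1}\le1\ \text{ or }\ \alpha_{k+1}s_k^\top y_k\le\|s_k\|^2.
\end{equation}

The main lower bound concerns a much larger family.

\begin{alg}\label{general}(Nested method with memory $\mu$, iteration $k$)\\
The state is a matrix $X_k\in\R^{n\times\mu}$, with $X_0=0$. The iterate $x_k$
is its first column.
\begin{enumerate}
\item Choose $N_k\ge N_{k-1}$ and compute $g_k=\nabla f_{\N{k}}(x_k)$ with
$\N{k}=\{1,\dots,N_k\}$.
\item Choose $\Theta_k\in\R^{(\mu+1)\times\mu}$ and let
$X_{k+1}=[X_k,\ g_k]\,\Theta_k$.
\end{enumerate}
\end{alg}

We only require that the choices do not use data outside the current sample.
Precisely, for each $N$ the event $\{N_k\le N\}$, and on it the values of
$N_k$ and $\Theta_k$, are measurable functions of $f_1,\dots,f_N$ and of an
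independent random seed. Computing $\Theta_k$ is free, so arbitrary line
searches and steplength rules are included. Algorithm \ref{SG} on nested
samples is a case with $\mu=1$, with or without its safeguards. Heavy ball,
Nesterov, conjugate gradient and limited memory BFGS methods (with a scalar
initial matrix) fit with bounded $\mu$. So do restarts, iterate averaging and
ridge penalties.

The \emph{work} spent on $x_k$ is $W_k=\sum_{i<k}N_i$. For Algorithm \ref{SG},
counting the extra gradients and function values changes this by a bounded
factor. Fix $\delta\in(0,1/2)$. A method has \emph{cost} at most $W$ if, on
every problem in $\Pc$, with probability at least $1-\delta$ some iterate with
$W_k\le W$ has error at most $\varepsilon$. The method may depend on
$\varepsilon,\nu,\gamma,\delta$. In our upper bounds the successful iterate is
known in advance. Our lower bounds apply to all iterates at once, so selecting
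one by validation does not help. Table \ref{summary} collects the results.

\begin{table}[ht]
\centering
\caption{Cost with the best sample sizes.}\label{summary}
\smallskip
{\small
\begin{tabular}{l|l|c|c}
\hline
Method&Samples&Cost&$\nu=0,\ \gamma=1$\\
\hline
Algorithm \ref{SG}&nested&$\Theta(\Ne T)$&$\varepsilon^{-3}$\\
Best case of Algorithm \ref{general}&nested&
$\Ne T^{\gamma/(2\gamma+1)+o(1)}$&$\varepsilon^{-7/3+o(1)}$\\
Algorithm \ref{SG}&disjoint&$O(\Ne T^{1-\gamma})$&$\varepsilon^{-2}$\\
Algorithm \ref{SG}, $y^{(0)}$, $\zeta_k=+\infty$&disjoint&
$\Theta(\Ne)$&$\varepsilon^{-2}$\\
\hline
\end{tabular}}
\end{table}

Below, $c$ and $C$ are positive constants that may change from line to line.
They depend only on $\nu,\gamma,\delta$, the safeguards, and the parameters
$\Gamma,\mu,\kappa$ where these occur.

\section{Convergence Rates}
In this section $\{x_k\}$ is generated by Algorithm \ref{SG}, with any of the
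three gradient differences and with sets $\N{k}$ fixed in advance. Let $A_k$
be the Hessian of $f_{\N{k}}$, and put
\[
e_k=x_k-x_*,\qquad \xi_k=\nabla f_{\N{k}}(x_*),\qquad
u_k=g_k-Ae_k=(A_k-A)e_k+\xi_k.
\]
A second subscript $i$ on these vectors denotes the coordinate along $v_i$.
Define
\[
z_{k,i}^2=\xi_{k,i}^2+\|(A_k-A)v_i\|^2,\qquad z_k^2=\sum_iz_{k,i}^2,\qquad
\rho_k=(z_k+z_{k+1})(1+\|e_k\|).
\]
From \eqref{class} and $H_j^2\preceq H_j$ we get
\begin{equation}\label{noise}
|u_{k,i}|\le z_{k,i}(1+\|e_k\|),\qquad
\E z_{k,i}^2\le 2\lambda_i/N_k,\qquad \E z_k^2\le2/N_k.
\end{equation}
Write $e_k=e_k^-+e_k^+$, where $e_k^-$ collects the coordinates with
$\lambda_i\le\sigma_m$. On these coordinates
\begin{equation}\label{low}
e_{k+1,i}=(1-\alpha_k\lambda_i)e_{k,i}-\alpha_ku_{k,i},\qquad
0\le1-\alpha_k\lambda_i\le1-\al\lambda_i.
\end{equation}
A step may amplify the other coordinates. The next lemma shows that the
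spectral coefficient keeps them under control without help from the line
search.

\begin{lemma}\label{stab}
There are a constant $\vartheta\in(0,1)$ and numbers $V_k$ with
$c\|e_k^+\|^2\le V_k\le C\|e_k^+\|^2$ such that
\begin{equation}\label{V}
V_{k+1}\le\vartheta V_k+C\big(\|e_k^-\|_A^2+\rho_k^2\big).
\end{equation}
Consequently, for every $K$,
\begin{equation}\label{high}
\|e_K^+\|^2\le C\vartheta^K+
C\sum_{k<K}\vartheta^{K-k}\big(\|e_k^-\|_A^2+\rho_k^2\big).
\end{equation}
\begin{proof}
Let $\alpha=\alpha_k$, $\beta=\alpha_{k+1}$, $h=Ae_k$ and $r=y_k-As_k$. For
the three gradient differences, $r$ equals respectively
\[
(A_k-A)s_k,\qquad (A_{k+1}-A)s_k,\qquad
(A_{k+1}-A)(e_k+s_k)+\xi_{k+1}-u_k.
\]
We have $\|A_j-A\|\le\min\{1,z_j\}$ and $\|s_k\|\le\au(\|e_k\|+\|u_k\|)$.
Hence $\|u_k\|+\|r\|\le C\rho_k$ in all cases. Since $s_k=-\alpha g_k$, either
alternative in \eqref{steps} gives
$g_k^\top(\beta A-I)g_k\le C\|g_k\|\|r\|$. Substituting $g_k=h+u_k$ and
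splitting $h=h^-+h^+$, we obtain
\begin{equation}\label{secant}
(h^+)^\top(\beta A-I)h^+\le\|h^-\|^2+C\rho_k(\|h\|+\rho_k).
\end{equation}

Let $q(a)=1-a+a^2$ and $V_k=(e_k^+)^\top A^{-1}q(\alpha_kA)e_k^+$. This is
comparable to $\|e_k^+\|^2$, because $q\ge3/4$, $\alpha_k\le\au$, and the
eigenvalues involved lie in $(\sigma_m,1]$. For $a,b\ge0$,
\begin{align*}
q(a)-(1-a)^2q(b)
&=a(1-2b+2b^2)+b(1-b)^2(1+b)-b(a^2+b^2)(b-1)\\
&\ge a/2-b(a^2+b^2)(b-1).
\end{align*}
Take $a=\alpha\lambda_i$ and $b=\beta\lambda_i$, multiply by
$e_{k,i}^2/\lambda_i$, and sum over $\lambda_i>\sigma_m$. Using also
$e_{k+1}^+=(I-\alpha A)e_k^+-\alpha u_k^+$, we find
\[
V_{k+1}\le V_k-\frac\alpha2\|e_k^+\|^2
+\beta(\alpha^2+\beta^2)(h^+)^\top(\beta A-I)h^+
+C\rho_k(\|e_k^+\|+\rho_k).
\]
Insert \eqref{secant}, and note that $\|h^-\|\le\|e_k^-\|_A$ and
$\|h^+\|\le\|e_k^+\|$. Young's inequality gives
\[
V_{k+1}\le V_k-\tfrac14\al\|e_k^+\|^2+C\big(\|e_k^-\|_A^2+\rho_k^2\big).
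\]
This proves \eqref{V}, and \eqref{high} follows by iteration.
\end{proof}
\end{lemma}

Our first bound allows any overlap between the samples. In particular, it
holds for nested samples.

\begin{thm}\label{nestedupper}
Consider a problem in $\Pc$. Let $K\ge1$ and suppose that
$\sum_{k<K}N_k^{-1/(1+\gamma)}\le\Gamma$. Then, with probability at least
$1-\delta$,
\[
f(x_K)-f(x_*)\le CU_K,\qquad
U_K=K^{-2\nu-1}+K^{\gamma-2}\Big(\sum_{k<K}N_k^{-1/2}\Big)^2.
\]
\begin{proof}
We first bound the iterates. Put $\tau_k=N_k^{-1/(1+\gamma)}$ and
$Z_k^2=\sum_iz_{k,i}^2/(\lambda_i+\tau_k)$. Then $z_k^2\le2Z_k^2$, and
$\E Z_k^2\le2\tau_k^{-\gamma}/N_k=2\tau_k$ because
$\lambda/(\lambda+\tau)\le(\lambda/\tau)^\gamma$. By \eqref{noise},
\[
\sum_{\lambda_i\le\sigma_m}|e_{k,i}u_{k,i}|\le
Z_k(1+\|e_k\|)\big(\|e_k^-\|_A^2+\tau_k\|e_k^-\|^2\big)^{1/2}.
\]
Squaring \eqref{low} and using Young's inequality, we get
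\[
\|e_{k+1}^-\|^2\le(1+\tau_k)\|e_k^-\|^2-\tfrac12\al\|e_k^-\|_A^2
+CZ_k^2(1+\|e_k\|)^2.
\]
Add a small multiple of \eqref{V}. The quantity $\Phi_k=1+\|e_k^-\|^2+cV_k$ is
comparable to $1+\|e_k\|^2$ and satisfies
\[
\Phi_{k+1}\le\big(1+\tau_k+CZ_k^2+Cz_{k+1}^2\big)\Phi_k.
\]
The sum of $\tau_k+CZ_k^2+Cz_{k+1}^2$ over $k<K$ has expectation at most
$C\Gamma$. By Markov's inequality, $\max_{k\le K}\|e_k\|\le C$ on an event
$\Omega$ of probability at least $1-\delta/2$.

On $\Omega$, for $1\le k\le K$ and $\lambda_i\le\sigma_m$, \eqref{low} gives
\[
|e_{k,i}|\le(1-\al\lambda_i)^k|e_{0,i}|+CY_{k,i},\qquad
Y_{k,i}=\sum_{j<k}(1-\al\lambda_i)^{k-1-j}z_{j,i}.
\]
The weights in $Y_{k,i}$ increase with $j$, while $N_j^{-1/2}$ is
nonincreasing. Minkowski's inequality and Chebyshev's sum inequality therefore
yield
\[
\lambda_i\E Y_{k,i}^2\le
C\min\{k\lambda_i,1\}^2\Big(\frac1k\sum_{j<k}N_j^{-1/2}\Big)^2.
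\]
Now $\sum_i\min\{k\lambda_i,1\}^2\le k^\gamma$ and
$\lambda^{2\nu+1}(1-\al\lambda)^{2k}\le Ck^{-2\nu-1}$ on $[0,1]$. Also
$1/N_k\le U_k$. It follows that
\[
\E\big[1_\Omega(\|e_k^-\|_A^2+\rho_k^2)\big]\le CU_k,\qquad 1\le k\le K,
\]
and for $k=0$ the left side is at most $C$. The sequence $k^{2\nu+2}U_k$ is
nondecreasing, so $U_k\le(1+K-k)^{2\nu+2}U_K$. Thus \eqref{high} gives
$\E[1_\Omega\|e_K\|_A^2]\le CU_K$. Markov's inequality completes the proof.
\end{proof}
\end{thm}

On disjoint samples the errors of different iterations average out, although
the steplength may be correlated with the current error. Put
$\bar\gamma=\gamma$ if $y^{(0)}$ is used with $\zeta_k=+\infty$ for all $k$,
and $\bar\gamma=1$ otherwise.

\begin{thm}\label{disjointupper}
There is a constant $c_0>0$ with the following property. Consider a problem in
$\Pc$ and disjoint samples with
$\sum_{k<K}(k+1)^{\bar\gamma-1}/N_k\le c_0$, where $K\ge1$. Then
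\begin{equation}\label{disjointbound}
\E f(x_K)-f(x_*)\le
C\Big(K^{-2\nu-1}+\sum_{k<K}\frac{(K-k)^{\bar\gamma-2}}{N_k}\Big).
\end{equation}
\begin{proof}
Let $\E_k$ denote expectation conditional on the samples used before iteration
$k$, and let $M_k=1+\E\|e_k\|^2$. We have $\E_ku_k=0$. Since
$(w^\top H_je_k)^2\le\|e_k\|^2w^\top H_jw$, every vector $w$ satisfies
\begin{equation}\label{cov}
\E_k(w^\top u_k)^2\le2(1+\|e_k\|^2)\|w\|_A^2/N_k.
\end{equation}
If $\chi$ is a random variable with $|\chi|\le C$, then \eqref{cov} and the
Cauchy--Schwarz inequality give
$\|A^{-1/2}\E_k[\chi u_k]\|^2\le C(1+\|e_k\|^2)/N_k$. Apply this with
$\chi=\alpha_k$ and $\chi=\alpha_k^2$. The numbers
$p_{k,i}=\E_k[\alpha_k(1-\alpha_k\lambda_i)u_{k,i}]$ then satisfy
\[
\sum_i\E p_{k,i}^2/\lambda_i\le CM_k/N_k.
\]
With $y^{(0)}$ and no line search, $\alpha_k$ is determined by the earlier
samples, and $p_{k,i}=0$.

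Square \eqref{low} and use
$2|e_{k,i}p_{k,i}|\le\frac12\al\lambda_ie_{k,i}^2+Cp_{k,i}^2/\lambda_i$. For
$\lambda_i\le\sigma_m$ this gives
\[
\E e_{k+1,i}^2\le(1-\tfrac12\al\lambda_i)\E e_{k,i}^2+\pi_{k,i},\qquad
\pi_{k,i}=C\lambda_iM_k/N_k+C\,\E p_{k,i}^2/\lambda_i.
\]
For either value of $\bar\gamma$ we have
$\sum_i\lambda_i^{\bar\gamma-1}\pi_{k,i}\le CM_k/N_k$. For fixed $a\ge0$ and
all $j\ge1$ we also have $\lambda^a(1-\al\lambda/2)^{j-1}\le Cj^{-a}$ on
$[0,1]$. Solving the recursion, we obtain
\begin{align}
\E\|e_k^-\|^2&\le1+C\sum_{j<k}(k-j)^{\bar\gamma-1}M_j/N_j,\nonumber\\
\E\|e_k^-\|_A^2&\le C(k+1)^{-2\nu-1}
+C\sum_{j<k}(k-j)^{\bar\gamma-2}M_j/N_j.\label{conv}
\end{align}
Both $z_k$ and $z_{k+1}$ are independent of $e_k$, so
$\E\rho_k^2\le CM_k/N_k$. Convolution with a decaying geometric sequence
changes a power sequence by at most a constant factor. By \eqref{high}, the
right side of \eqref{conv} therefore bounds $\E\|e_k^+\|^2$ too. Hence, for
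$k\le K$,
\[
M_k\le C+C\sum_{j<k}(k-j)^{\bar\gamma-1}M_j/N_j\le C+Cc_0\max_{j<k}M_j,
\]
where the last step uses the rearrangement inequality. If $Cc_0\le1/2$,
induction gives $M_k\le2C$. Inserting this in the bounds for
$\E\|e_K^-\|_A^2$ and $\E\|e_K^+\|^2$ proves \eqref{disjointbound}.
\end{proof}
\end{thm}

\begin{cor}\label{costs}
With suitable sample sizes, Algorithm \ref{SG} has cost $O(\Ne T)$ on nested
samples and cost $O(\Ne T^{\bar\gamma-\gamma})$ on disjoint samples.
\begin{proof}
For nested samples take $N_k=\lceil(k+1)K^{2\nu+\gamma}\rceil$. Theorem
\ref{nestedupper} applies with $\Gamma=1+1/\gamma$. We get
$U_K\le5K^{-2\nu-1}$ and $W_K\le CK^{2\nu+2+\gamma}$.

For disjoint samples take
\[
N_k=\big\lceil(\bar\gamma c_0)^{-1}K^{2\nu+1+\bar\gamma/2}
(K-k)^{\bar\gamma/2-1}\big\rceil,\qquad k<K,
\]
and keep the size constant afterwards. Then
$N_0\ge K^{\bar\gamma}/(\bar\gamma c_0)$, so Theorem \ref{disjointupper}
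applies. Since $\sum_{j\le K}j^{\bar\gamma/2-1}\le CK^{\bar\gamma/2}$, the
expected error is at most $CK^{-2\nu-1}$ and $W_K\le CK^{2\nu+1+\bar\gamma}$.

In both cases choose $K=\lceil CT\rceil$ with $C$ large enough, using Markov's
inequality in the second case.
\end{proof}
\end{cor}

\section{Complexity of Nested Sampling}
The lower bounds use problems in which $A$ is diagonal and
\begin{equation}\label{gauss}
H_j=A,\qquad b_j=Ax_*+A^{1/2}\omega_j,
\end{equation}
with independent standard Gaussian vectors $\omega_j$. The noise condition in
\eqref{class} holds with equality. For a constant $B\ge1$ chosen later, put
\[
\lambda_0=B/T,\qquad d_0=\lfloor\lambda_0^{-\gamma}/2\rfloor,\qquad
\bar N=\lceil2d_0\lambda_0^{-2\nu-1}\rceil,\qquad \Delta^2=d_0/\bar N.
\]
As $\varepsilon\to0$, $\bar N$ is comparable to $\Ne$ and
$\Delta^2/\varepsilon\to B^{2\nu+1}/2$.

The matrix $A$ has a \emph{signal block} of $d_0$ coordinates with eigenvalue
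$\lambda_0$, which contributes at most $1/2$ to $\tr A^\gamma$. We draw $x_*$
at random. On the signal block the numbers $\sqrt{\lambda_0}\,x_{*,i}$ are
independent centered Gaussians of variance $1/\bar N$, and elsewhere
$x_{*,i}=0$. Then $\|A^{-\nu}x_*\|^2$ is at most a $\chi^2_{d_0}$ variable
divided by $2d_0$, so the source condition holds with probability tending to
one. It therefore suffices to prove each lower bound with probability tending
to one for this random $x_*$, uniformly over the methods. Averaging then gives
a fixed admissible $x_*$ for which it holds with probability at least
$1-\delta$.

Let $\mathcal G$ be generated by the seed and $f_1,\dots,f_{\bar N}$. Given
$\mathcal G$, the signal coordinates $\sqrt{\lambda_0}\,x_{*,i}$ are
independent Gaussians of variance $1/(2\bar N)$. The vectors $\omega_l$ with
$l>\bar N$ remain independent standard Gaussians, independent of $x_*$.

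\subsection{Bounded Steplengths}
Part (i) of the next theorem is the standard minimax bound, included for
completeness.

\begin{thm}\label{boundedlower}
There is $c>0$ such that the following holds for small $\varepsilon$.
\begin{enumerate}
\item[(i)] For every estimator based on at most $c\Ne$ of the functions $f_j$,
some problem in $\Pc$ makes its error exceed $\varepsilon$ with probability at
least $1-\delta$.
\item[(ii)] Consider a case of Algorithm \ref{general} of the form
$x_{k+1}=x_k-\alpha_kg_k$ with $0\le\alpha_k\le\au$. On some problem in $\Pc$,
with probability at least $1-\delta$, every $x_k$ with $k\le\Ne T$ and error
at most $\varepsilon$ is preceded by at least $cT/\au$ iterations whose sample
size is at least $c\Ne$.
\end{enumerate}
\begin{proof}
Use the signal block alone, with $B=100$. If $x$ is $\mathcal G$-measurable,
then $2\bar N\|x-x_*\|_A^2$ is conditionally a noncentral $\chi^2_{d_0}$
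variable. Hence
\begin{equation}\label{blind}
\Pr\big(\|x-x_*\|_A<\Delta/2\big)\le\Pr(\chi^2_{d_0}<d_0/2)\le e^{-d_0/16}.
\end{equation}
This proves (i).

Call $x_j$ \emph{early} if $j=0$ or $N_{j-1}\le\bar N$. The early iterates are
determined by $\mathcal G$. By \eqref{blind} and a union bound, with
probability tending to one all those with $j\le\Ne T$ satisfy
$\|x_j-x_*\|_A\ge\Delta/2$. Let $\bar\omega_N$ be the mean of
$\omega_1,\dots,\omega_N$. The $\chi^2$ tail bound gives
\[
\sum_{N>\bar N}\Pr\big(\|\bar\omega_N\|>2\Delta\big)
\le\sum_{N>\bar N}e^{-d_0N/(2\bar N)}\longrightarrow0.
\]
Exclude these exceptional events. The iteration reads
\[
\sqrt{\lambda_0}(x_{k+1}-x_*)=(1-\alpha_k\lambda_0)\sqrt{\lambda_0}(x_k-x_*)
+\alpha_k\lambda_0\bar\omega_{N_k}.
\]
Suppose that $x_k$ is preceded by $h$ iterations with sample size above
$\bar N$, where $h\au\lambda_0\le1/10$. These iterations start at an early
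iterate, so
\[
\|x_k-x_*\|_A\ge(1-h\au\lambda_0)\Delta/2-2h\au\lambda_0\Delta\ge\Delta/4.
\]
The error is then at least $\Delta^2/32>\varepsilon$, which proves (ii).
\end{proof}
\end{thm}

Together with Corollary \ref{costs}, this proves the three rows of Table
\ref{summary} that concern Algorithm \ref{SG}. It also shows that the
geometric rule $N_k=\lceil\tau^kN_0\rceil$ of \cite{BKM}, with fixed $\tau>1$
and continued without bound on nested samples, has cost exponential in $T$.

\subsection{Arbitrary Methods with Bounded Memory}
A single step of length $1/\lambda_0$ on a large sample solves the signal
block. To exclude such steps, and any combination of steps that imitates them,
we add coordinates that carry only noise. A method can cancel the noise on
some of these by adapting its coefficients to the data. The next two lemmas
show that it can cancel only a few, and that a few do not matter.

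The first lemma uses the symmetrization argument of Vapnik and Chervonenkis
\cite{VC}. It also uses the following form of Warren's theorem \cite{War,GJ}:
if $s\ge D$, then $s$ real polynomials of degree at most $q$ in $D$ variables
take at most $(8eqs/D)^D$ sign vectors in $\{-,0,+\}^s$.

\begin{lemma}\label{cancel}
Let $\phi_1,\dots,\phi_d$ be independent random polynomials on $\R^D$ of
degree at most $q$, where $1\le D\le d$ and $q\ge1$. Suppose that
$\Pr(\phi_i(\theta)<0)\le\eta$ for all $i$ and $\theta$. Then
\[
\Pr\big(\exists\,\theta:\ \#\{i:\phi_i(\theta)<0\}>4\eta d\big)
\le2(50qd)^De^{-2\eta^2d}.
\]
\begin{proof}
By continuity it suffices to consider rational $\theta$. Let $\phi_i'$ be
independent copies. For each fixed $\theta$, Markov's inequality shows that
with probability at least $1/2$ at most $2\eta d$ of the $\phi'_i(\theta)$ are
negative. The probability in the statement is therefore at most twice the
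probability that some $\theta$ satisfies
\[
\sum_{i=1}^d\big(1_{\{\phi_i(\theta)<0\}}-1_{\{\phi_i'(\theta)<0\}}\big)
>2\eta d.
\]
Exchange $\phi_i$ and $\phi_i'$ independently with probability $1/2$. This
preserves the joint law and multiplies the summands by independent random
signs. Given the $2d$ polynomials, there are at most $(50qd)^D$ vectors of
summands. For each of them Hoeffding's inequality gives the bound
$e^{-2\eta^2d}$.
\end{proof}
\end{lemma}

\begin{lemma}\label{interp}
For every $p>2$ there are $\eta_p\in(0,1/2]$ and $C_p$ with the following
property. Let $\mathcal B\subseteq\{1,\dots,M\}$ satisfy
$|\mathcal B\cap[1,s]|\le\eta_ps$ for all $s>0$, and put
$\mathcal J=\{1,\dots,M\}\setminus\mathcal B$. Every polynomial $R$ of degree
less than $|\mathcal J|$ satisfies
\[
\max_{0\le z\le1}|R(z)|\le C_p\max_{j\in\mathcal J}|R(j^p)|.
\]
\begin{proof}
Let $F(x)=\log|1-x^{-p}|$. On $(0,1)$ this function decreases and is at most
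$p\log(1/x)$. On $(1,\infty)$ it increases and is negative. We use the
classical integral
\[
\int_0^\infty F(x)\,dx=\pi\cot(\pi/p)=:a_p>0.
\]
Comparing sums with integrals on the two intervals gives, for every integer
$i\ge1$,
\[
\sum_{j\ge1,\ j\ne i}F(j/i)\ge i\int_{1/i}^\infty F(x)\,dx
\ge a_pi-p(1+\log i).
\]
Removing terms with $j>i$ increases this sum. Removing the terms with
$j\in\mathcal B$ and $j<i$ lowers it by at most
\[
p\sum_{j\in\mathcal B,\ j<i}\log(i/j)
=p\int_0^i\frac{|\mathcal B\cap[1,s]|}{s}\,ds\le p\eta_pi.
\]
Choose $\eta_p=\min\{1/2,a_p/(2p)\}$. For $z\in[0,1]$, the Lagrange basis
polynomial of the node $i^p$, $i\in\mathcal J$, has absolute value
\[
\prod_{j\in\mathcal J\setminus\{i\}}\frac{|j^p-z|}{|j^p-i^p|}
\le\exp\Big(-\sum_{j\in\mathcal J\setminus\{i\}}F(j/i)\Big)
\le(ei)^pe^{-a_pi/2}.
\]
These bounds are summable over $i\ge1$, so Lagrange interpolation proves the
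claim.
\end{proof}
\end{lemma}

We can now prove the main result.

\begin{thm}\label{main}
Fix $\nu\ge0$, $\gamma\in(0,1]$, a memory $\mu$, and
$0<\kappa<\gamma/(2\gamma+1)$. For all sufficiently small $\varepsilon$ and
every case of Algorithm \ref{general} with memory $\mu$, there is a problem in
$\Pc$ on which, with probability at least $1-\delta$,
\[
f(x_k)-f(x_*)>\varepsilon\qquad
\text{for every $k$ with }W_k\le\Ne T^\kappa.
\]
\begin{proof}
\emph{Step 1: the matrix.} Choose $p>2$ with $\kappa(p+1/\gamma)<1$. Put
$\eta=\eta_p/16$, $B=100/\eta^2$ and $L=\log T$. Let $m$ be the least power of
two such that $W:=m\bar N\ge\Ne T^\kappa$. Then $m$ is comparable to
$T^\kappa$. Define
\[
\Lambda=m^{-p}(mL^5)^{-1/\gamma}.
\]
By the choice of $p$,
\begin{equation}\label{gap}
L^3\lambda_0/\Lambda\longrightarrow0\qquad\text{as }\varepsilon\to0.
\end{equation}

For each integer $r$ with $1\le2^r<m$, put $m_r=m/2^r$. For each
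$j=1,\dots,2m_r-1$, add to $A$ a \emph{noise block} $(r,j)$ with eigenvalue
and multiplicity
\[
\lambda_{r,j}=\Lambda(2^rj)^p,\qquad
d_{r,j}=\lceil2^{-a}G_{r,a}\rceil,\qquad\text{where }
G_{r,a}=\big(\Lambda2^{p(r+a)}\big)^{-\gamma}L^{-3}
\]
and $a$ is defined by $2^a\le j<2^{a+1}$. The $2^a$ blocks with the same $r$
and $a$ form a \emph{group}. Since $2^{r+a}\le m$, we have
$G_{r,a}\ge mL^2$. A group therefore has between $G_{r,a}$ and $2G_{r,a}$
coordinates, and contributes at most $2^{p+1}L^{-3}$ to $\tr A^\gamma$. There
are $O(L^2)$ groups, so $\tr A^\gamma\le1$, and hence $A\preceq I$, for small
$\varepsilon$. We also record that
\begin{equation}\label{mult}
d_{r,j}\ge\lambda_{r,j}^{-\gamma}/(jL^3).
\end{equation}
We count the signal block as one more group. It has $d_0\ge mL^2$ coordinates
because $\kappa<\gamma$.

\emph{Step 2: the form of the iterates.} Let $\mathcal X$ be the set of states
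$X_j$ with $j\le W$ such that $j=0$ or $N_{j-1}\le\bar N$. It is determined by
$\mathcal G$. Every iterate with $W_k\le W$ is obtained from a state in
$\mathcal X$ by fewer than $m$ further iterations, whose sample sizes exceed
$\bar N$, are nondecreasing, and sum to at most $W$. Call such a starting
state together with such a list of sizes a \emph{pattern}. There are at most
$(W+1)^{m+1}=\exp(O(mL))$ patterns.

Condition on $\mathcal G$ and fix a pattern. Collect the coefficients of its
iterations in a vector $\theta\in\R^D$, where $D=m\mu(\mu+1)$ and unused
entries are ignored. We treat $\theta$ as a free parameter. By \eqref{gauss},
a sampled gradient has the form $Ax-N^{-1}\sum_{l\le N}b_l$. By induction, the
resulting iterate is
\begin{equation}\label{form}
x(\theta)=x^\circ(\theta)+\sum_{\bar N<l\le W}w_l(A;\theta)\,b_l.
\end{equation}
Here $x^\circ(\theta)$ is determined by $\mathcal G$, and
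$w_l(\lambda;\theta)$ is a scalar polynomial determined by the pattern. Both
have degree at most $m$ in $\theta$.

The vector $b_l$ first enters the state with degree zero in $A$, and each
later iteration raises this degree by at most one. Because the samples are
nested, each of these iterations has sample size at least $l$. There are thus
at most $W/l$ of them. Consequently
\begin{equation}\label{degree}
\deg_\lambda w_l<m_r\qquad\text{for }
l\in I_r:=\{l:\ 2^r\bar N<l\le2^{r+1}\bar N\}.
\end{equation}
Suppressing $\theta$, define
\[
R_r(\lambda)=\sum_{l\in I_r}w_l(\lambda),\qquad
Q=\lambda_0\sum_rR_r(\lambda_0).
\]

\emph{Step 3: few coordinates are cancelled.} Let
$E_i(\theta)=\sqrt{\lambda_i}\,(x_i(\theta)-x_{*,i})$, so that
$\|x(\theta)-x_*\|_A^2=\sum_iE_i(\theta)^2$. By \eqref{gauss} and
\eqref{form},
\[
E_i(\theta)=\sqrt{\lambda_i}\,x_i^\circ(\theta)
+\Big(\lambda_i\sum_lw_l(\lambda_i)-1\Big)\sqrt{\lambda_i}\,x_{*,i}
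+\lambda_i\sum_lw_l(\lambda_i)\,\omega_{l,i}.
\]
Given $\mathcal G$, these are independent random polynomials in $\theta$. For
fixed $\theta$, $E_i(\theta)$ is Gaussian with variance
\begin{equation}\label{var}
S_i(\theta)=\lambda_i^2\sum_lw_l(\lambda_i)^2+
\begin{cases}
(1-Q)^2/(2\bar N)&\text{in the signal block},\\
0&\text{in a noise block}.
\end{cases}
\end{equation}
Call coordinate $i$ \emph{cancelled} if $E_i(\theta)^2-\eta^2S_i(\theta)<0$.
For fixed $\theta$ this has probability at most $\eta$, whatever the mean of
$E_i(\theta)$. The defining polynomial has degree at most $2m$.

Apply Lemma \ref{cancel} to each group and each pattern. The group sizes lie
between $mL^2$ and a fixed power of $T$. Outside an event of probability
\[
\exp\big(O(mL)-2\eta^2mL^2\big)\longrightarrow0,
\]
the following holds for \emph{all} patterns and \emph{all} $\theta$: at most a
fraction $4\eta$ of each group is cancelled. In particular this holds for the
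pattern and the coefficients that the method actually chooses.

\emph{Step 4: small noise forces a large bias.} Work outside that event, and
fix an iterate $x=x(\theta)$ with work at most $W$. We show that
\begin{equation}\label{goal}
\|x-x_*\|_A^2\ge\eta^2\Delta^2/16.
\end{equation}
We may assume that $\|x-x_*\|_A^2\le\Delta^2$.

For each $r$, let $\mathcal B_r$ be the set of $j$ such that more than half of
block $(r,j)$ is cancelled. The blocks in a group have equal size, so
$\mathcal B_r$ has at most $8\eta2^a$ elements in $[2^a,2^{a+1})$. Hence
$|\mathcal B_r\cap[1,s]|\le16\eta s=\eta_ps$ for all $s$. In particular, at
least $m_r$ of the $2m_r-1$ indices lie outside $\mathcal B_r$.

Let $j\notin\mathcal B_r$ and $\lambda=\lambda_{r,j}$. Summing $E_i^2$ over
the coordinates of this block that are not cancelled, and using \eqref{var},
we get
\[
\tfrac12d_{r,j}\,\eta^2\lambda^2\sum_lw_l(\lambda)^2\le\Delta^2
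\le\lambda_0^{-\gamma}/\bar N.
\]
By the Cauchy--Schwarz inequality,
$R_r(\lambda)^2\le2^r\bar N\sum_lw_l(\lambda)^2$. Combine these bounds with
\eqref{mult}. Since $\lambda_0\le\lambda$, $\gamma\le1$ and $p>2$,
\[
\lambda_0^2R_r(\lambda_{r,j})^2
\le CL^3\,2^rj\Big(\frac{\lambda_0}{\lambda_{r,j}}\Big)^{2-\gamma}
\le CL^3\frac{\lambda_0}{\Lambda}(2^rj)^{1-p}
\le CL^3\frac{\lambda_0}{\Lambda}\,2^{-r}.
\]
By \eqref{degree}, Lemma \ref{interp} applies to the polynomial
$z\mapsto R_r(\Lambda2^{pr}z)$. Evaluate it at
$z=\lambda_0/(\Lambda2^{pr})\le1$ and sum over $r$. By \eqref{gap}, for small
$\varepsilon$,
\[
|Q|\le C\big(L^3\lambda_0/\Lambda\big)^{1/2}\sum_{r\ge0}2^{-r/2}\le\frac12.
\]
Now \eqref{var} gives $S_i\ge1/(8\bar N)$ on the signal block. At least
$d_0/2$ of its coordinates are not cancelled, and \eqref{goal} follows. The
error of $x$ is thus at least $\eta^2\Delta^2/32$. By the choice of $B$, this
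exceeds $\varepsilon$ when $\varepsilon$ is small.
\end{proof}
\end{thm}

This construction needs a bound on the memory. Its dimension is
$n\le\lambda_0^{-\gamma}$, and the gradients at the origin for sample sizes
$1,\dots,n$ span $\R^n$ almost surely. They take work at most $n^2=O(\Ne)$,
and a method that stored them all could then form any vector.

\subsection{Sharpness}
The exponent in Theorem \ref{main} is attained by combining two standard
tools: iterated Tikhonov regularization \cite{BPR} and the conjugate gradient
bound for spectra with few large eigenvalues \cite{AL}.

\begin{thm}\label{cg}
Some case of Algorithm \ref{general}, with a constant sample size and memory
bounded by an absolute constant, has cost
$O(\Ne T^{\gamma/(2\gamma+1)}\log T)$ on $\Pc$ as $\varepsilon\to0$.
\begin{proof}
Let $s\ge2$, and use throughout one sample $\N{0}$ of size
$N_0=\lceil16s^{2\nu+1+\gamma}/\delta\rceil$. In the notation of Section 3,
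put $Z^2=\sum_iz_{0,i}^2/(\lambda_i+1/s)$. Then $\E Z^2\le2s^\gamma/N_0$.
Concavity of $X\mapsto\tr X^\gamma$ gives $\E\tr A_0^\gamma\le1$. With
probability at least $1-\delta$, therefore,
\[
Z\le\tfrac12s^{-\nu-1/2},\qquad \tr A_0^\gamma\le2/\delta.
\]
Let $P=\lceil\nu+1/2\rceil$ and $x^{(0)}=0$. For $i=1,\dots,P$, let $x^{(i)}$
minimize $f_{\N{0}}(x)+\|x-x^{(i-1)}\|^2/(2s)$. With $e^{(i)}=x^{(i)}-x_*$,
the optimality condition is
\[
e^{(i)}=(I+sA)^{-1}e^{(i-1)}-(A+I/s)^{-1}\big((A_0-A)e^{(i)}+\xi_0\big).
\]
The last term has $A$-norm at most $Z(1+\|e^{(i)}\|)$ and Euclidean norm at
most $\sqrt sZ(1+\|e^{(i)}\|)$. Since $\sqrt sZ\le1/2$, we get
$1+\|e^{(i)}\|\le2(1+\|e^{(i-1)}\|)\le2^{P+1}$. Hence
\[
\|e^{(P)}\|_A\le\|(I+sA)^{-P}x_*\|_A+P2^{P+1}Z\le Cs^{-\nu-1/2}.
\]

Each minimization is a linear system with matrix $A_0+I/s$. We solve it by
conjugate gradients started at zero. This needs a fixed number of vectors and
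one sampled gradient per iteration, because
$A_0v=\nabla f_{\N{0}}(v)-\nabla f_{\N{0}}(0)$. Put
$\bar\lambda=s^{-1/(2\gamma+1)}$. At most $2\bar\lambda^{-\gamma}/\delta$
eigenvalues of $A_0$ exceed $\bar\lambda$. Compare with the residual
polynomial that has one linear factor for each of them and a Chebyshev factor
for the interval $[1/s,\bar\lambda+1/s]$. The linear factors are at most one
in absolute value on that interval, and the condition number is at most $1+s$.
Thus relative Euclidean error $s^{-\nu-1}$ is reached within
\[
C\bar\lambda^{-\gamma}+C\sqrt{1+s\bar\lambda}\,\log s
\le Cs^{\gamma/(2\gamma+1)}\log s
\]
iterations. The map $x^{(i-1)}\mapsto x^{(i)}$ is nonexpansive and the
$x^{(i)}$ are bounded. The inexact solutions therefore change $x^{(P)}$ by at
most $Cs^{-\nu-1}$. Taking $s=CT$ with $C$ large enough completes the proof.
\end{proof}
\end{thm}

\section{Conclusions}
On the class $\Pc$, the worst-case ranking of the two sampling strategies is
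the reverse of the one observed in \cite{BKM}. With the best sample sizes,
Algorithm \ref{SG} is cheaper on disjoint samples than on nested ones by a
factor of order at least $T^\gamma$. Longer steps and momentum reduce the
overhead of nesting from $T$ to $T^{\gamma/(2\gamma+1)+o(1)}$, and no method
of the form of Algorithm \ref{general} with bounded memory reduces it further.

This does not contradict the experiments of \cite{BKM}, which concern fixed
finite sums with the logistic loss. Our results concern the expected loss of
quadratic problems, and the dimension of the hard problems grows as
$\varepsilon$ decreases. The constants for Algorithm \ref{SG} depend on its
safeguards, and our sample sizes use $\varepsilon$, $\nu$ and $\gamma$.
Algorithm \ref{general} does not include matrix preconditioners, or variance
reduction methods that return to smaller samples.

Two questions remain open. The upper bounds cover regression with scalar
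responses, but the hard problems \eqref{gauss} have full-rank component
Hessians. We have not proved the lower bounds for the subclass of rank-one
Hessians. Also, for $\gamma<1$ we do not know whether the factor
$T^{1-\gamma}$ on disjoint samples is necessary when the steplength is
computed from the current sample.

\end{document}
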